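# Trend estimation under small general Gaussian noise: The critical time horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study estimation of the trend of $dX_t=b(X_t)dt+\varepsilon dG_t$ on $[0,T]$ when $T$ may grow as $\varepsilon\to0$. The size of $b$ and the Lipschitz constant of $b^{(k)}$ obey known bounds. The noise is a general Gaussian process of known index $\beta\in(1/2,1)$ whose covariance dominates a multiple of the fractional Brownian one. We find the order of the minimax risk, uniformly in $T\ge1$. Let $\lambda$ be the Landau–Kolmogorov constant of the class. For $k\le1$, uniformly consistent estimation is possible if and only if $\varepsilon e^{\lambda T}\to0$. For $k\ge2$ the condition becomes $\varepsilon e^{\lambda T}=o(\log^{1-\beta}(1/\varepsilon))$, although the usual kernel estimator still needs $\varepsilon e^{\lambda T}\to0$.

**Keywords:** general Gaussian noise, small noise, minimax risk, growing horizon, Euler spline.

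**2020 Mathematics Subject Classification:** 62M09, 62G05, 62C20, 26D10.

## 1 Introduction

Nonparametric inference for dynamical systems with small Brownian noise was developed by Kutoyants [8]. Mishra and Prakasa Rao [9] carried the kernel method over to fractional Brownian motion, and Araya, Torres and Rubilar [1] to the general Gaussian noises of Chen and Zhou [4]. One observes
$$dX_t=b(X_t)dt+\varepsilon dG_t,\qquad X_0=x_0,\qquad 0\le t\le T,\tag{1.1}$$
and estimates the trend $b(x_t)$, where $x$ solves (1.1) with $\varepsilon=0$. The drift belongs to
$$\Theta=\{b:\mathbb R\to\mathbb R:\ |b|\le M,\ b^{(k)}\text{ is }L\text{-Lipschitz}\}.$$
Theorem 3.3 of [1] gives a root mean square error of order $\rho=\varepsilon^{(k+1)/(k+2-\beta)}$. This exponent is minimax for regression with fractional noise [13], and a corresponding lower bound for delay equations is stated in [10, Remarks 4.1]. In these results $T$ is fixed.

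The constants in the noise hypothesis of [1] do not depend on $T$, but the comparison of $X$ with $x$ in [1, Lemma 2.4] costs a factor exponential in $T$. We determine how much of that cost is unavoidable. For an estimator $\bar b$ based on $(X_t)_{t\le T}$, put
$$\mathcal R(\bar b)=\sup_{b\in\Theta}\sup_{0\le t\le T}\big(\mathbb E_b|\bar b_t-b(x_t)|^2\big)^{1/2},\qquad \mathcal R^*=\inf_{\bar b}\mathcal R(\bar b).$$
Let $\lambda=\sup_{b\in\Theta}\|b'\|_\infty$ and
$$\eta=\varepsilon e^{\lambda T},\qquad\bar\eta=\min(1,\eta),\qquad \ell=1+\Big(\lambda T-\frac1{k+1}\log\frac1\varepsilon\Big)_+ .$$
Assume the hypothesis (H) of [1] and a nondegeneracy condition (N), both satisfied by fractional and sub-fractional Brownian motion. We prove that, uniformly for small $\varepsilon$ and all $T\ge1$,
$$\mathcal R^*\asymp\rho+\min\{1,\eta\,\ell^{\beta-1}\}+\pi_k,\qquad 
\pi_k=\begin{cases}\bar\eta^{\,k+1},&k=0,1,\\ \bar\eta^{\,2}\big(T^{-1}\log(2+\eta)\big)^{1/3},&k=2,\\ 0,&k\ge3.\end{cases}\tag{1.2}$$
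The kernel estimator with the bandwidth of [1] has risk of order $\rho+\bar\eta$, so it fails at $T=\lambda^{-1}\log(1/\varepsilon)$. For $k\le1$ every estimator fails there. For $k\ge2$ the critical horizon is later by $(1-\beta)\lambda^{-1}\log\log(1/\varepsilon)$. Under (H) alone, we show that the critical horizon is $(1+o(1))\lambda^{-1}\log(1/\varepsilon)$. We know of no earlier minimax result for this problem with a growing horizon.

The hardest drifts have an unstable equilibrium near $x_0$. Then $X$ and $x$ may escape in opposite directions, and the trend is a value of $b$ at a point that $X$ never visits. It can still be estimated when $k\ge2$, because a drift with nearly maximal slope is close to the Euler spline on both sides of the equilibrium. This is a quantitative version of the description of the extremal functions in Kolmogorov's inequality [11, 5]. Our treatment of the escape follows the linearization methods used for Brownian noise in [2, 3].

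Section 2 collects facts on the noise, the Euler spline and the equation. Section 3 proves the upper bound in (1.2). Section 4 proves the lower bound and derives the critical horizons.

## 2 Preliminaries

Write $s=k+1$. Derivatives of order $s$ are understood almost everywhere. Since $\Theta$ is translation invariant, we take $x_0=0$. The letters $c,C$ denote positive constants depending only on $k,L,M$ and the law of $G$. Throughout, $T\ge1$ and $\varepsilon$ is smaller than such a constant.

### 2.1 The noise

Let $(G_t)_{t\ge0}$ be a continuous centered Gaussian process, and let $\beta\in(1/2,1)$. We use two hypotheses.

**(H)** There are $C_\beta>0$ and $C^*_\beta\ge0$ such that
$$\mathbb E(G_tG_u)=\int_0^t\!\!\int_0^u\big(C_\beta|v-w|^{2\beta-2}+\Psi(v,w)\big)\,dw\,dv,\qquad|\Psi(v,w)|\le C^*_\beta(vw)^{\beta-1}.$$

**(N)** For every compactly supported step function $f$ on $[0,\infty)$,
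$$\mathbb E\Big(\int f\,dG\Big)^2\ge c\iint f(u)f(v)|u-v|^{2\beta-2}\,du\,dv .$$

**Remark 2.1.** The last integral is a multiple of $\int|\hat f(\zeta)|^2|\zeta|^{1-2\beta}d\zeta$. Condition (N) is immediate for fractional Brownian motion $B$. For sub-fractional Brownian motion $(B_t+B_{-t})/\sqrt2$, the variance is a multiple of the same expression for the odd extension of $f$. Hence (N) follows from the boundedness of the Hilbert transform on $L^2(|\zeta|^{1-2\beta}d\zeta)$.

For a continuous path $g$ and $a>0$, set
$$\|g\|=\sup_{u\ge0}\frac{|g_u|}{1+u},\qquad\xi_a(g)=a\int_0^\infty e^{-au}g_u\,du,\qquad\sigma(a)^2=\mathbb E\,\xi_a(G)^2 .$$
Hypothesis (H) gives $\mathbb E(G_t-G_u)^2\le C|t-u|^{2\beta}$. By Kolmogorov's continuity criterion and rescaling, $\|G\|$ has moments of all orders, and for every bounded interval $J$,
$$\mathbb E\sup_{u,v\in J}\frac{|G_u-G_v|^2}{|u-v|}\le C|J|^{2\beta-1}.\tag{2.1}$$

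**Lemma 2.2.** *Under (H), $\sigma$ is continuous, and positive on a dense subset of $(0,\infty)$. Under (H) and (N), it is positive everywhere.*

*Proof.* Continuity follows by dominated convergence. If $\sigma$ vanished on an interval, uniqueness of the Laplace transform would give $G=0$. This is impossible, since the kernel in (H) blows up on the diagonal. Finally, $\xi_a(G)=\int_0^\infty e^{-au}dG_u$, and (N) extends to $f(u)=e^{-au}$ by approximation. □

### 2.2 The Euler spline

The Euler spline of the class is an odd function $\varphi\in\Theta$ such that, for some $P>0$,
$$\varphi(z+2P)=-\varphi(z),\qquad\varphi(P)=M,\qquad|\varphi^{(s)}|=L .$$
For $i\le s$, the derivative $\varphi^{(i)}$ has the sign of the $i$th derivative of $\sin(\pi z/2P)$. Kolmogorov's inequality and comparison theorem [7] state that every $f\in\Theta$ satisfies $\|f^{(i)}\|_\infty\le\|\varphi^{(i)}\|_\infty$ for $i\le s$, and that for $i\le s-2$,
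$$f^{(i)}(z)=\varphi^{(i)}(z')\quad\Longrightarrow\quad|f^{(i+1)}(z)|\le|\varphi^{(i+1)}(z')|.\tag{2.2}$$
In particular $\lambda=\varphi'(0)$. For $k=0,1,2$ this equals $L$, $\sqrt{2ML}$ and $\frac12(9M^2L)^{1/3}$, respectively.

**Lemma 2.3.** *Let $k\ge2$. Put $\nu=1/3$ if $k=2$, and $\nu=1/2$ otherwise. If $0<\gamma\le1$, $f\in\Theta$, $|f(0)|\le\gamma$ and $f'(0)\ge\lambda-\gamma$, then*
$$\|f-\varphi\|_{C^2[-5P/2,\,5P/2]}\le C\gamma^\nu .$$

*Proof.* Put $w=\varphi-f$. We first prove three estimates that use only $s\ge3$ and $f'(0)\ge\lambda-\gamma$.

The odd part $f_o$ of $f$ belongs to $\Theta$, and $|f_o^{(2i)}|\le|\varphi^{(2i)}|$ on $[0,P]$ whenever $2i\le s$. For $2i\ge s-1$ this follows from $|f_o^{(s)}|\le L$. For $2i\le s-2$, compose $f_o^{(2i)}$ with the inverse of $\varphi^{(2i)}|_{[-P,P]}$. The result vanishes at $0$ and is $1$-Lipschitz by (2.2). Therefore
$$v_i(z)=(-1)^i\big(w^{(2i)}(z)-w^{(2i)}(-z)\big)\ge0,\qquad0\le z\le P,\quad 2i\le s.$$
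If $2i+2\le s$, then $v_i''=-v_{i+1}$. So $v_i$ is concave, and integration by parts gives
$$\int_0^Pz(P-z)v_{i+1}(z)\,dz\le2\int_0^Pv_i(z)\,dz.$$
Now $v_0(0)=0$ and $v_0'(0)\le2\gamma$, so $v_0\le C\gamma$. A nonnegative concave function is bounded by a multiple of its integral against $z(P-z)$. By induction, $v_i\le C\gamma$ for $2i+2\le s$, and $\int_0^P z(P-z)v_i\,dz\le C\gamma$ for $2i\le s$. We obtain:

(a) $|w(\pm P)|\le C\gamma$, since $w(P)\ge0\ge w(-P)$.

(b) If $s\ge4$, then $|w''(\pm P)|\le C\gamma$, since $w''(P)\le0\le w''(-P)$.

(c) $\int_{-P}^P|w^{(s)}|$ is at most $C\gamma^{1/2}$ if $s$ is even, and at most $C\gamma^{1/3}$ if $s=3$.

For (c), note that $w^{(s)}$ has the sign of $\varphi^{(s)}$. If $s$ is even, then $v_{s/2}(z)=|w^{(s)}(z)|+|w^{(s)}(-z)|\le4L$, and we split its integral at distance $\sqrt\gamma$ from the endpoints. If $s=3$, then $v_1(z)=\int_{-z}^z|w'''|$ is $4L$-Lipschitz, so its weighted integral is at least $c\,v_1(P)^3$.

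Suppose $s\ge4$. The function $-f'(P+\cdot)$ belongs to the class of order $s-1$ with bounds $\lambda,L$, whose Euler spline is $-\varphi'(P+\cdot)$. By (b), its slope at $0$ is within $C\gamma$ of the maximum. Applying (a) and (c) to it gives $|w'(2P)|\le C\gamma$ and, for odd $s$, $\int_0^{2P}|w^{(s)}|\le C\sqrt\gamma$. We can thus repeat the argument with $-f(2P+\cdot)$, and likewise to the left. After finitely many steps, $\int_{-sP}^{sP}|w^{(s)}|\le C\sqrt\gamma$, and $|w|\le C\gamma$ at the odd multiples of $P$ in $[-sP,sP]$. There are at least $s$ such points, so polynomial interpolation gives the claim.

Suppose $s=3$. Then (a), (c) and $|w(0)|\le\gamma$ give the claim on $[-P,P]$. Since $w'''\ge0$ on $(P,3P)$, Taylor's formula at $P$ yields
$$0\ge w(3P)=O(\gamma^{1/3})+\frac12\int_P^{3P}(3P-z)^2|w'''(z)|\,dz.$$
Hence $\int_P^{5P/2}|w'''|\le C\gamma^{1/3}$. The left side is symmetric. □

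### 2.3 The model

We repeatedly use the variation of constants formula
$$e_t=F_t+\int_0^t\alpha_ue_u\,du\quad\Longrightarrow\quad e_t=F_t+\int_0^t\alpha_uF_u\exp\Big(\int_u^t\alpha_v\,dv\Big)du.\tag{2.3}$$
Usually $\alpha$ is a difference quotient of a drift, so that $|\alpha|\le\lambda$. Let $y_t=\int_0^tb(y_u)du+\varepsilon g_t$, and let $x,\tilde x$ be the noiseless solutions for $b,\tilde b\in\Theta$. Formula (2.3) and Gronwall's lemma give
$$|y_t-x_t|\le C\varepsilon\|g\|e^{\lambda t},\quad|x_t|\le C|b(0)|e^{\lambda t},\quad|\tilde x_t-x_t|\le\int_0^te^{\lambda(t-u)}|(\tilde b-b)(x_u)|\,du.\tag{2.4}$$

**Lemma 2.4.** *Suppose that $|b(z)-b(0)-az|\le Cz^2$, with $\lambda/2\le a\le\lambda$. Let $Z=b(0)/a+\varepsilon\xi_a(g)$ and $m\ge|b(0)|+\varepsilon\|g\|$. As long as $me^{at}\le c$,*
$$|y_t|\le Cme^{at},\qquad|y_t-Ze^{at}|\le Cm(1+t)+Cm^2e^{2at}.$$

*Proof.* Variation of constants with coefficient $a$ gives
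$$y_t=Ze^{at}+O\big(m(1+t)\big)+O\Big(\int_0^te^{a(t-u)}y_u^2\,du\Big).$$
The first two terms together are at most $C_1me^{at}$ in absolute value. Until $|y_t|$ reaches $2C_1me^{at}$, the third is $O(m^2e^{2at})$. So this level is not reached while $me^{at}\le c$. □

## 3 Risk of the estimators

Fix a polynomial $K$ on $[0,1]$, extended by zero, with $\int K=1$ and $\int z^jK(z)dz=0$ for $1\le j\le k$. With $h=\frac12\varepsilon^{1/(s+1-\beta)}$, the kernel estimator is
$$\hat b_t=\frac1h\int_0^TK\Big(\frac{u-t}h\Big)dX_u .$$
For $t>T-h$ we replace $K$ by $K(-\,\cdot)$, so that the window stays in $[0,T]$.

**Theorem 3.1.** *Under (H), $\mathbb E_b|\hat b_t-b(X_t)|^2\le C\rho^2$ for all $b\in\Theta$ and $t\le T$, and $\mathcal R(\hat b)\le C(\rho+\bar\eta)$. Under (H) and (N), also $\mathcal R(\hat b)\ge c\bar\eta-C\rho$.*

*Proof.* Let $z'=b(z)$ and $z_t=X_t$. On the window, $|X-z|$ is at most $C\varepsilon$ times the oscillation of $G$. By integration by parts and (2.1), replacing $dX$ by $dz$ changes $\hat b_t$ by $O(\varepsilon h^{\beta-1})$ in $L^2$. The $s$th derivative of $u\mapsto b(z_u)$ is bounded by $C$, so the integral against $dz$ equals $b(X_t)+O(h^s)$. Both errors are $O(\rho)$, and (2.4) gives the upper bound.

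For the lower bound we may assume $\eta>\rho$. Take $b=\varphi$, so that $x\equiv0$. Choose $N$ such that $\{|\xi_\lambda(G)|\ge1,\ \|G\|\le N\}$ has positive probability. Choose $t\le T$ with $\varepsilon e^{\lambda t}=\min(\eta,c_1)$, where $c_1$ is small. Then $t$ is large, and Lemma 2.4 gives $|\varphi(X_t)|\ge c\bar\eta$ on this event. □

Thus $\hat b_t$ estimates $b(X_t)$, and we shall correct it by an estimate of $b(x_t)-b(X_t)$. The next lemma compares two drifts that explain the same path.

**Lemma 3.2.** *Let $k\ge1$, $b,\tilde b\in\Theta$, $d=\tilde b-b$ and $u\ge1$. Let $y$ be continuous with*
$$\Big|y_t-\int_0^tb(y_v)\,dv\Big|\le\delta,\qquad\Big|y_t-\int_0^t\tilde b(y_v)\,dv\Big|\le\delta,\qquad t\le u.$$
*Let $r$ be the length of $I=y([0,u])$, and suppose that $0<\delta\le\bar r:=\min(1,r)$. Then, on $I$,*
$$|d'|\le C(\delta+r^s)/r,\qquad|d|+|d'|\le C(\delta/\bar r)^{1/4}.$$

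*Proof.* Let $D=\sup_I|d|$. Taylor's formula and the equivalence of norms on polynomials of degree $k$ show that, within distance $Cr$ of $I$,
$$|d^{(j)}|\le Cr^{-j}(D+r^s),\qquad j\le s.\tag{3.1}$$
Fix $v\in[0,u]$ and a unit interval $J\subset[0,u]$ containing $v$. Let $z'=b(z)$ and $z_v=y_v$. Then $|z-y|\le C\delta$ on $J$, so $z(J)$ has length at most $Cr$. The mean value theorem and the Lipschitz property give $|b(z)|\le C\bar r$ on $J$. Each $z^{(j)}$, $1\le j\le s$, is a bounded multiple of $b(z)$. By the chain rule, $f=d\circ z$ satisfies $|f^{(s)}|\le C(D+\bar r^s)$. Here we use (3.1) if $r\le1$, and the boundedness of the derivatives of $d$ otherwise.

The integral of $f$ over any subinterval of $J$ is $O(\delta)$. Average $f$ against $K$ or its reflection, with a bandwidth $q\le1/2$, and take the supremum over $v$. This gives
$$D\le C\delta/q+Cq^s(D+\bar r^s).$$
For $q$ at most a small constant $q_0$, we can absorb $D$ into the left side. The choice $q=q_0$ and (3.1) prove the first bound. The choice $q=q_0(\delta/\bar r)^{1/2}$ gives $D\le C(\delta\bar r)^{1/2}$. Finally, $|d'|\le2D/r'+Cr'$ on $I$ for every $0<r'\le r$. Taking $r'=\bar r(\delta/\bar r)^{1/4}$ proves the second bound. □

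We define the correction when
$$k\ge1,\qquad\ell\ge\ell_0,\qquad\eta\le\ell^{1-\beta},\tag{3.2}$$
where $\ell_0$ is a sufficiently large constant. In this range,
$$\ell\le1+\lambda T,\qquad e^{-\lambda T}=e^{1-\ell}\varepsilon^{1/s},\qquad\varepsilon\le\ell^{1/2}e^{-\lambda T},\qquad\eta T\le C\ell^{3/2}.\tag{3.3}$$
The last bound follows from $k\lambda T=s(\ell-1)-\log\eta$.

Set $\tau=(\ell-1)/(4\lambda)\le T/4$ and $\gamma_0=6T^{-1}\log\ell$. Call $b\in\Theta$ *critical* if
$$|b(0)|\le\ell^6e^{-\lambda T}\qquad\text{and}\qquad b'(0)\ge\lambda-\gamma_0 .$$
Define the residual $g^b_t=\varepsilon^{-1}(X_t-\int_0^tb(X_u)du)$ for $t\le T$, and keep it constant after $T$. For critical $b$, put $Z(b)=b(0)/a+\varepsilon\xi_a(g^b)$ with $a=b'(0)$. The score of $b$ is
$$S(b)=1+\|g^b\|+\tau^{-\beta}|g^b_\tau|+\ell\,\mathbf 1\{b\text{ is critical and }|Z(b)|\le\varepsilon\ell^{-3}\}.$$
The last term penalizes drifts under which $X$ escapes from the equilibrium unusually slowly.

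The score is upper semicontinuous for locally uniform convergence of $(b,b')$. Fix a sequence dense in $\Theta$ for this topology, and let $\tilde b$ be its first term with $S(\tilde b)\le2\inf_\Theta S$. This choice is measurable. With $\tilde x$ the noiseless solution for $\tilde b$, our estimator is
$$\check b_t=\hat b_t+\tilde b(\tilde x_t)-\tilde b(X_t).$$
As in optimal recovery [6], its analysis reduces to a deterministic inequality.

**Proposition 3.3.** *Assume (3.2). Let $b,\tilde b\in\Theta$ have scores at most $S$, and for $t\le T$ put*
$$\mathcal E_t=[\tilde b(\tilde x_t)-\tilde b(X_t)]-[b(x_t)-b(X_t)].$$
*Then $|\mathcal E_t|\le CS\eta$. If $S\le\ell$, then $|\mathcal E_t|\le CS^2(\eta\ell^{\beta-1}+\pi_k)$.*

*Proof.* The first claim follows from (2.4). Assume $S\le\ell$. Splitting the integral at $T-v=6\lambda^{-1}\log\ell$ shows that, for each constant $C_1$,
$$\int_0^T\min\{\gamma_0,\ C_1\ell^6e^{-\lambda(T-v)}\}\,dv\le C.\tag{3.4}$$

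*Step 1: drifts that are not critical.* Suppose that $b$ is not critical. We claim that
$$A(u,t):=\exp\int_u^tb'(x_v)\,dv\le C\ell^{-6}e^{\lambda T},\qquad u\le t\le T.$$
If $|b(0)|\le\ell^6e^{-\lambda T}$, then $b'(0)<\lambda-\gamma_0$. By (2.4),
$$b'(x_v)\le\lambda-\gamma_0+\min\{\gamma_0,C\ell^6e^{-\lambda(T-v)}\},$$
and (3.4) proves the claim.

Otherwise the speed $V=|b(x)|$ is positive, $A(u,t)=V_t/V_u$, and $|(\log V)''|\le CV$. Let $u_*$ minimize $V$ on $[0,t]$. If $u_*=0$, then $A\le M\ell^{-6}e^{\lambda T}$. If $u_*=t$, then $A\le1$. In the remaining case $(\log V)'(u_*)=0$. If $V_{u_*}T^2\le c$, a continuity argument gives $V\le2V_{u_*}$ on $[u_*,t]$, so $A\le2$. If $V_{u_*}T^2>c$, then $A\le CT^2$. By (3.3), the claim holds in every case.

Taking the geometric mean with the bound $A\le e^{\lambda(T-u)}$ gives $A\le C\ell^{-3}e^{\lambda T-\lambda u/2}$. The coefficient in (2.3) for $X-x$ is $b'(x_u)+O(|X_u-x_u|)$. Hence, as long as $\int_0^t|X_u-x_u|du\le1$,
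$$|X_t-x_t|\le CS\eta\ell^{-3}.$$
By (3.3) that integral is then at most $C\ell^{-1/2}<1$, so the bound holds up to $T$. This proves the proposition if neither drift is critical.

*Step 2: the difference of the drifts on the observed range.* By symmetry, we now assume that $b$ is critical. Write
$$d=\tilde b-b,\qquad a=b'(0)=\lambda-\gamma,\qquad Z=Z(b),\qquad m=|b(0)|+\varepsilon S.$$
Since $S\le\ell$, we have $|Z|>\varepsilon\ell^{-3}$. Thus $m\le C(|Z|+\varepsilon\ell)\le C\ell^4|Z|$. Also $m\le2\ell^6e^{-\lambda T}$. Let $r_u$ be the length of $I_u=X([0,u])$. Lemma 2.4 gives
$$\tfrac12|Z|e^{au}\le r_u\le Cme^{au},\qquad\tau\le u\le T/2.\tag{3.5}$$

Apply Lemma 3.2 with $u=T$ and $\delta=\varepsilon S(1+T)$. Since $r_T\ge r_{T/2}$, (3.3) and (3.5) give $\delta/\bar r_T\le Ce^{-cT}$. Therefore
$$|d|+|d'|\le Ce^{-cT}\quad\text{on }I_T.\tag{3.6}$$

Apply it again with $u=2\tau$ and $\delta=\varepsilon S(1+2\tau)\le C\varepsilon\ell^2$. By (3.3) and (3.5),
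$$\delta\le r_{2\tau}\le C\ell^6e^{-(\ell-1)/2}\varepsilon^{1/s}\le\varepsilon^{1/s}.$$
So the oscillation of $d$ on $I_\tau$ is at most
$$C\varepsilon\ell^2r_\tau/r_{2\tau}\le C\varepsilon\ell^6e^{-a\tau}\le C\varepsilon/\ell.$$
Moreover, $\int_0^td(X_u)du=\varepsilon(g^b_t-g_t^{\tilde b})$, which is at most $2S\varepsilon\tau^\beta$ in absolute value at $t=\tau$. It follows that
$$\sup_{I_\tau}|d|\le CS\varepsilon\ell^{\beta-1},\qquad\Big|\int_0^td(X_u)\,du\Big|\le CS\varepsilon\ell^{\beta-1}(1+t)^2\quad(t\le T).\tag{3.7}$$
For $t\ge\tau$, the second inequality uses only the bound $2S\varepsilon(1+t)$.

*Step 3: propagation.* By (2.4) and (3.7), the points $X_u,x_u,\tilde x_u$ are $O(\ell^6e^{-\lambda(T-u)})$. Difference quotients of $b$ or $\tilde b$ between these points are therefore at most
$$a+Ce^{-cT}+\min\{\gamma_0,C\ell^6e^{-\lambda(T-u)}\}.$$
By (3.4), the corresponding exponentials in (2.3) are at most $Ce^{a(t-u)}$. In particular $|X_u-x_u|\le CS\varepsilon e^{au}$.

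Let $\omega$ bound $|d''|$ on an interval containing the paths of $X$ and $x$. By (3.6),
$$|d(x_u)-d(X_u)|\le Ce^{-cT}S\varepsilon e^{au}+C\omega(S\varepsilon e^{au})^2.$$
Apply (2.3) to $\Delta=\tilde x-x$, with $F_t=\int_0^td(x_u)du$. We bound $F$ by (3.7) and the last display. Since $\mathcal E_t=\tilde b(\tilde x_t)-\tilde b(x_t)+d(x_t)-d(X_t)$, we obtain
$$|\mathcal E_t|\le CS\eta\ell^{\beta-1}+C\omega\,(S\eta e^{-\gamma T})^2.\tag{3.8}$$
For $k=1$, take $\omega=2L$. Together with $|\mathcal E_t|\le4M$, this completes that case.

*Step 4: the case $k\ge2$.* Lemma 2.3 applies to both drifts, with $\gamma+1/T$ in place of $\gamma$. So they are within $\omega/2$ of $\varphi$ in $C^2[-5P/2,5P/2]$, where $\omega=C(\gamma+1/T)^\nu$ is small. Both drifts point inward on $9P/4\le|z|\le5P/2$, and $\varepsilon S(1+T)$ is small. Hence $X,x,\tilde x$ stay in $[-5P/2,5P/2]$, and (3.8) holds with this $\omega$. We show that also
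$$|\mathcal E_t|\le CS\eta\ell^{\beta-1}+C\omega.\tag{3.9}$$
It suffices to prove this bound for $|\Delta_t|$, and we may assume that $S\eta\ell^{\beta-1}$ is small.

Fix $c_1\in(0,P)$ such that $b'\ge3\lambda/4$ on $[-c_1,c_1]$. Let $t_1$ be the first time at which $|x|=c_1$, or $T$ if there is none. For $u\le t_1$ we have $|x_u|\le c_1e^{-3\lambda(t_1-u)/4}$. Taylor's formula at $0$, with (3.6) and (3.7), gives
$$|d(x_u)|\le CS\varepsilon\ell^{\beta-1}+C\ell^6e^{-cT}e^{-\lambda(T-u)}+\omega x_u^2.$$
Inserting this in (2.4) proves the bound for $t\le t_1$.

Within a bounded time after $t_1$, the path $x$ enters $\{||z|-2P|\le P/4\}$, and it remains there. Until it enters, $|\Delta|'\le\lambda|\Delta|+\omega$. Afterwards $|\Delta|'\le-c|\Delta|+\omega$ as long as $|\Delta|\le P/4$, because $\tilde b'\le-c$ on $\{||z|-2P|\le P/2\}$. This proves (3.9).

Finally,
$$\sup_{z\ge0}\,(1+z)^\nu\min(1,\eta e^{-z})^2\le C\bar\eta^2\log^\nu(2+\eta).$$
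Taking $z=\gamma T$, we deduce from (3.8) and (3.9) that
$$|\mathcal E_t|\le CS\eta\ell^{\beta-1}+CS^2\bar\eta^2\big(T^{-1}\log(2+\eta)\big)^\nu.$$
For $k=2$ the last term is $CS^2\pi_2$. For $k\ge3$ it is at most $CS^2\eta T^{-1/2}\le CS^2\eta\ell^{\beta-1}$, since $\beta>1/2$. □

We can now prove the upper bound in (1.2).

**Theorem 3.4.** *Under (H) and (N), $\mathcal R^*\le C(\rho+\min\{1,\eta\ell^{\beta-1}\}+\pi_k)$.*

*Proof.* Outside the range (3.2), Theorem 3.1 suffices. In that range we use $\check b$.

For the true drift, $g^b=G_{\cdot\wedge T}$. So $S(b)=N+\ell\mathbf 1_B$, where $B$ is the event in the score and each moment of $N$ is bounded uniformly. If $b$ is critical, then $Z(b)$ is Gaussian. Its standard deviation is at least $c\varepsilon$, by Lemma 2.2 and because $T$ is large. Hence $\mathbb P(B)\le C\ell^{-3}$.

Apply Proposition 3.3 with $S=2S(b)$. We have $\mathbb ES^3\le C$, and $S=2N$ on $\{S\le\ell\}$. Thus
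$$\mathbb E\,\mathcal E_t^2\le C(\eta\ell^{\beta-1}+\pi_k)^2+C\eta^2\,\mathbb E\big(S^2\mathbf 1_{\{S>\ell\}}\big).$$
The last term is at most $C\eta^2/\ell\le C\eta^2\ell^{2\beta-2}$. Since $\check b_t-b(x_t)=\hat b_t-b(X_t)+\mathcal E_t$, Theorem 3.1 completes the proof. □

## 4 Lower bounds for the risk

Given $b_0,b_1\in\Theta$, let $X^i$ be the solutions driven by the same $G$, and let $x^i$ be the noiseless solutions. Let $\mathrm{TV}$ be the total variation distance between the laws of $X^0$ and $X^1$ on $[0,T]$. Le Cam's two-point argument [12, Chapter 2] gives, for every $t\le T$,
$$(\mathcal R^*)^2\ge\tfrac14\,|b_1(x^1_t)-b_0(x^0_t)|^2\,(1-\mathrm{TV}).\tag{4.1}$$
We bound $\mathrm{TV}$ in two ways. The first applies to a small perturbation that acts for a limited time.

**Lemma 4.1.** *Assume (H) and (N). Let $d=b_1-b_0$, let $J\subset[0,T]$ be an interval, and let $B$ be the event that $d(X^1_u)\ne0$ for some $u\in[0,T]\setminus J$. Then*
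$$\mathrm{TV}\le\mathbb P(B)+\frac{C|J|^{1-\beta}}\varepsilon\Big(\|d\|_\infty+\|d'\|_\infty\Big\|\int_J|b_0(X^0_u)|\,du\Big\|_{L^2}+\|d'\|_\infty\,\varepsilon|J|^\beta\Big).$$

*Proof.* Outside $B$, the process $X^1$ equals the solution $X'$ with drift $b_0(z)+\mathbf 1_J(u)d(z)$. By Pinsker's inequality, it suffices to bound the Kullback–Leibler divergence of the law of $X^0$ from that of $X'$.

Take a partition $(t_i)$ of $[0,T]$ containing the endpoints of $J$, and let $Y$ be the Euler scheme for $X^0$. Let $\Gamma$ be the vector of increments of $G$. Its covariance matrix $\Sigma$ is invertible by (N). Put
$$f=\mathbf 1_J\sum_id(Y_{t_i})\mathbf 1_{[t_i,t_{i+1})},\qquad\mu_i=\int_{t_i}^{t_{i+1}}f(u)\,du.$$
The Euler schemes for $X^0$ and $X'$ are triangular functions of $\varepsilon\Gamma$ with Jacobian one. Their divergence is therefore
$$\frac1{2\varepsilon^2}\,\mathbb E(\mu^\top\Sigma^{-1}\mu)-\frac1\varepsilon\,\mathbb E(\mu^\top\Sigma^{-1}\Gamma).$$
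The second expectation vanishes, since $(\Sigma^{-1}\Gamma)_i$ is independent of $(\Gamma_j)_{j<i}$, which determines $\mu_i$. By (N), duality and Plancherel's theorem,
$$\mu^\top\Sigma^{-1}\mu\le C\int|\hat f(\zeta)|^2|\zeta|^{2\beta-1}d\zeta\le C\iint\frac{|f(u+z)-f(u)|^2}{|z|^{2\beta}}\,du\,dz.$$

Let $V^2$ be the supremum of $\sum_j|f(u_{j+1})-f(u_j)|^2$ over increasing real sequences. Summing along progressions of step $|z|$, and using the support of $f$, we get
$$\int|f(u+z)-f(u)|^2du\le V^2\min(|z|,2|J|).$$
Hence $\mu^\top\Sigma^{-1}\mu\le C|J|^{2-2\beta}V^2$. Moreover,
$$V\le2\|d\|_\infty+\|d'\|_\infty\Big(\sum_{t_i\in J}|b_0(Y_{t_i})|(t_{i+1}-t_i)+\varepsilon|J|^{1/2}\sup_{u,v\in J}\frac{|G_u-G_v|}{|u-v|^{1/2}}\Big).$$
As the mesh tends to zero, the interpolated schemes converge uniformly, almost surely. Weak lower semicontinuity of the divergence and (2.1) give the result. □

The second bound applies when the drifts differ only in a region that $x$ reaches and $X$ may miss.

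**Lemma 4.2.** *Assume (H), and fix $c_0\in(0,1)$. Let $F_0,F_1\in\Theta$ and $a,p\in[c_0,1/c_0]$ satisfy the following conditions.*

1. *$F_0(0)=0$, $|F_0'(z)-a|\le|z|/c_0$ almost everywhere, $F_0(z)\ge c_0z$ on $[0,p+c_0]$, and $\sigma(a)\ge c_0$.*
2. *$F_1=F_0$ on $(-\infty,p]$, and $D(q)=|F_1-F_0|(p+q)$ is nondecreasing on $[0,c_0]$.*
3. *Either $T\le\varepsilon^{-1/2}$ or $F_0$ is nondecreasing.*

*Then $\mathcal R^*\ge c\,D(c\min\{1,\varepsilon e^{aT}\})$ for $\varepsilon\le c$ and $T\ge1/c$, where $c$ also depends on $c_0$.*

*Proof.* Put $c_1=c_0^2/4$, so that $F_0'\ge c_0/2$ on $[-2c_1,0]$. On $U=[-c_1,p+c_0]$, define
$$\Phi(z)=z\exp\int_0^z\Big(\frac a{F_0(v)}-\frac1v\Big)dv.$$
The integrand is bounded. So $\Phi'F_0=a\Phi$, $\Phi'(z)=1+O(|z|)$, and $c\le\Phi'\le C$.

Let $\eta_0=\min(1,\varepsilon e^{aT})$ and $q=c_2\eta_0$, with $c_2$ small. Define $t\le T$ and $\vartheta>0$ by
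$$\varepsilon e^{at}=\eta_0,\qquad\Phi(\vartheta)e^{at}=\Phi(p+q).$$
Take $b_i=F_i(\vartheta+\cdot)$. The increasing path $\vartheta+x^0$ reaches $p+q$ at time $t$, after spending a time $O(q)$ above $p$. By (2.4), $|x^1_t-x^0_t|\le CqD(q)$. So the two trends at time $t$ differ by at least $D(q)/2$.

Fix $A$ so large that $\Phi(p+q)-A\eta_0$ is at most $\Phi(p-q)$, and is at most $-1$ if $\eta_0=1$. Fix $N$ such that the event
$$\{\xi_a(G)\le-A-1,\ \|G\|\le N\}$$
has probability at least $c$. By (4.1), it suffices to show that $Y=\vartheta+X^0$ stays at or below $p$ on this event, for then $X^0=X^1$.

The path $W=Y-\varepsilon G$ solves $W'=F_0(W+\varepsilon G)$. Until it leaves $U$,
$$\begin{aligned}\big(e^{-au}\Phi(W_u)\big)'&=e^{-au}\Phi'(W_u)\big(F_0(W_u+\varepsilon G_u)-F_0(W_u)\big)\\&=\varepsilon e^{-au}G_u\big(a+O(|W_u|+\varepsilon|G_u|)\big).\end{aligned}$$
Here $|W_u|\le C\min\{1,(\vartheta+\varepsilon N)e^{\lambda u}\}$. By dominated convergence, the integral of the error term is $o(\varepsilon)$ as $\vartheta+\varepsilon\to0$, uniformly in its upper limit. Note that $\vartheta\le Ce^{-at}$ is small. So there is a constant $u_0$ such that $W$ is close to $0$ on $[0,u_0]$, and from $u_0$ until the exit from $U$,
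$$\Phi(W_u)\le e^{au}(\Phi(\vartheta)-A\varepsilon)=e^{a(u-t)}\big(\Phi(p+q)-A\eta_0\big).\tag{4.2}$$
Either $t=T$ or the right side is negative. Thus, on $[0,T]$, we have $W\le p-q$ until the exit, which can only occur at $-c_1$.

If $T\le\varepsilon^{-1/2}$, then $\varepsilon|G_u|\le\varepsilon N(1+T)\le\min(q,c_1/2)$. So $W$ cannot cross $-c_1$ upward, and $Y\le p$ throughout.

Otherwise $\eta_0=1$ and $F_0$ is nondecreasing. By (4.2), the exit time $u_1$ is $O(\log(1/\varepsilon))$, so $Y\le p$ up to $u_1$. Afterwards, as long as $Y\le-c_1/2$,
$$Y_u\le-c_1-c(u-u_1)+\varepsilon N(1+u)<-c_1/2.$$
Hence $Y$ never returns to $-c_1/2$. □

This already locates the critical horizon to first order for every noise considered in [1].

**Theorem 4.3.** *Assume only (H), and let $\kappa>0$. There is $c_\kappa>0$ such that $\mathcal R^*\ge c_\kappa$ whenever $\varepsilon\le c_\kappa$ and $\lambda T\ge(1+\kappa)\log(1/\varepsilon)$.*

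*Proof.* If $T\le\varepsilon^{-1/2}$, take $F_0=\mu\varphi$, where $(1+\kappa)^{-1}<\mu<1$ and $\sigma(\mu\lambda)>0$. Otherwise take $F_0=\mu\tanh$, where $\mu>0$, $2F_0\in\Theta$ and $\sigma(\mu)>0$. Lemma 2.2 allows both choices. Apply Lemma 4.2 with $p=P$ and
$$F_1(z)=F_0(z)+c_1e^{-1/(z-P)}\mathbf 1_{\{z>P\}},$$
where $c_1$ is small enough that $F_1\in\Theta$. □

We now complete the proof of (1.2).

**Theorem 4.4.** *Under (H) and (N), $\mathcal R^*\ge c\,(\rho+\min\{1,\eta\ell^{\beta-1}\}+\pi_k)$.*

*Proof.* We treat the three terms in turn. Fix a smooth function $\psi$ with $\mathbf 1_{[-1/2,1/2]}\le\psi\le\mathbf 1_{[-1,1]}$.

*Step 1: the term $\rho$.* With $h$ as in Section 3 and $c_1$ small, take
$$b_0=M/2,\qquad b_1(z)=b_0+c_1h^s\psi\big((z-M/4)/h\big).$$
By (2.4), the trends at $t=1/2$ differ by at least $c_1h^s/2$. Let $J=[1/2-8h/M,\,1/2+8h/M]$. We have
$$Mu/2\le X^1_u-\varepsilon G_u\le Mu/2+c_1h^su$$
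and $\varepsilon=o(h)$. So for fixed $N$ and small $\varepsilon$, the event $B$ of Lemma 4.1 is contained in $\{\|G\|>N\}$. That lemma gives $\mathrm{TV}\le1/4+Cc_1\le1/2$, and hence $\mathcal R^*\ge c\rho$.

The other two terms are $O(\bar\eta)$. By this step and Theorem 4.3, we may now assume that $\eta>\rho$ and $\lambda T\le2\log(1/\varepsilon)$. In particular $T\asymp\log(1/\varepsilon)$.

*Step 2: the middle term, for $k\ge1$.* Write $\eta_t,\ell_t$ for $\eta,\ell$ with $T$ replaced by $t$. Take $t=T$ if $\eta\ell^{\beta-1}\le1$. Otherwise choose $t<T$ with $\eta_t\ell_t^{\beta-1}=1$. For small constants $c_1\le c_2$, set
$$w=\max(\varepsilon^{1/s},e^{-\lambda t}),\qquad\theta=c_2e^{-\lambda t},\qquad\delta=c_1\varepsilon\ell_t^{\beta-1}\le\theta.$$
Then $\varepsilon^{1/2}\le w\le\varepsilon^c$ and $we^{\lambda t}=e^{\ell_t-1}$.

We first modify $\varphi$ to leave room for a perturbation on $[-w,w]$. Let $Q^{(s)}=\varphi^{(s)}\mathbf 1_{[-w,w]}$, with $Q^{(j)}(0)=0$ for $j\le k$. The derivatives of $Q$ up to order $k$ are $O(w)$ on $[-1,1]$. So $F=\varphi-\psi Q$ satisfies
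$$F(0)=0,\qquad F'(0)=\lambda,\qquad|F|\le M+Cw,\qquad|F^{(s)}|\le(L+Cw)\mathbf 1_{\{|z|>w\}}.$$
If $C_1$ is large and $c_1$ is small, then
$$b_0=\theta+(1-C_1w)F,\qquad b_1=b_0+\delta\psi(\cdot/w)$$
belong to $\Theta$. Their common slope at $0$ is $a=(1-C_1w)\lambda$, and $(\lambda-a)T\le1$.

For $u\le t$ we have $0\le x^i_u\le Cc_2e^{-\lambda(t-u)}$. The difference $\Delta=x^1-x^0$ solves
$$\Delta'_u=\alpha_u\Delta_u+\delta\psi(x^1_u/w),\qquad\alpha_u\ge a-Cc_2e^{-\lambda(t-u)}.$$
Fix $c_2$ so small that $\alpha_u\ge\lambda/2$, and that $\psi(x_u^1/w)=1$ for $u\le1$. Then
$$b_1(x^1_t)-b_0(x^0_t)=\Delta_t'\ge c\,\delta e^{\lambda t}=c\,c_1\min\{1,\eta\ell^{\beta-1}\}.$$

To bound $\mathrm{TV}$, put $m_0=\theta+\varepsilon\le2w$ and $Z=b_1(0)/a+\varepsilon\xi_a(G)$. The mean and the standard deviation of the Gaussian variable $Z$ have a sum of order $m_0$. So there are $N$ and $c_3$, independent of $c_1$, such that
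$$\mathbb P(\|G\|\le N,\ |Z|\ge c_3m_0)\ge3/4.$$
Define $u_1$ by $m_0e^{au_1}=Aw$, where $A$ is a large constant. For small $\varepsilon$,
$$a^{-1}\log(A/2)\le u_1\le\min(t,C_A\ell_t).$$
On the event above, Lemma 2.4 gives
$$|X^1_{u_1}|\ge Aw\big(c_3-C_N(1+u_1)e^{-au_1}-C_NAw\big)\ge3w,$$
if we first fix $A$ large and then take $\varepsilon$ small. For small $c_2$, the drift $b_1$ points outward on $w\le|z|\le3w$. Also $\varepsilon N(1+T)=o(w)$. So on this event $X^1$ avoids $[-w,w]$ during $[u_1,T]$.

Apply Lemma 4.1 with $J=[0,u_1]$. By (2.4), $\int_J|b_0(X^0_u)|du\le C_Aw(1+\|G\|)$, and $\varepsilon|J|^\beta\le w$. Therefore
$$\mathrm{TV}\le\tfrac14+C_A\varepsilon^{-1}\ell_t^{1-\beta}\delta=\tfrac14+C_Ac_1.$$
Choosing $c_1$ last makes this at most $1/2$, and (4.1) applies.

*Step 3: the term $\pi_k$, for $k\le1$.* Apply Lemma 4.2 with $F_0=\varphi$, $F_1(z)=\varphi(\min(z,P))$, $a=\lambda$ and $p=P$. Here $F_1\in\Theta$ and $D(q)=Lq^s/s!$. So $\mathcal R^*\ge c\bar\eta^{\,s}$. For $k=0$ this also covers the middle term.

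*Step 4: the term $\pi_2$.* For $k=2$ we have $M=LP^3/3$ and
$$\varphi(P+z)=M-L\Big(\frac{Pz^2}2+\frac{z^3}6\Big)+\frac L3z_+^3,\qquad|z|\le2P.$$
For small $\omega>0$, let $\varphi_\omega$ agree with $\varphi$ on $(-\infty,P-\omega]$. Continue it by the formula above, with $(z+\omega)_+^3$ in place of $z_+^3$. For $z\ge-\omega$, this gives
$$\varphi_\omega'(P+z)=\frac L2\big(z^2-2(P-2\omega)z+2\omega^2\big).$$
The roots satisfy $0<z_1\le C\omega^2$ and $P<z_2<2P$. The local maximum at $P+z_1$ lies in $[M,M+C\omega^3]$. The subsequent drop equals $L(z_2-z_1)^3/12<2M$. Beyond $P+z_2$, define $\varphi_\omega$ by successive even reflections of the arc over $[P+z_1,P+z_2]$. Then $\varphi_\omega\in C^2$, $|\varphi_\omega'''|=L$ and $|\varphi_\omega|\le M+C\omega^3$.

With $\mu=1-C\omega^3$, apply Lemma 4.2 to $F_0=\mu\varphi$, $F_1=\mu\varphi_\omega$, $a=\mu\lambda$ and $p=P-\omega$. Its hypotheses hold uniformly in small $\omega$, and
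$$D(q)=\frac{\mu L}3\big(q^3-(q-\omega)_+^3\big)\ge c\,q^2\min(q,\omega).$$
Take $\omega^3=c_1T^{-1}\log(2+\eta)$. For small $c_1$, this $\omega$ is small and $\varepsilon e^{aT}\ge\eta/(2+\eta)\ge\bar\eta/3$. Hence $\mathcal R^*\ge c\bar\eta^2\min(\bar\eta,\omega)$.

If $\bar\eta\ge\omega$, this is at least $c\pi_2$. Otherwise $\eta<1$ and
$$\pi_2\le C\eta\omega^2\le C\eta T^{-2/3}\le C\eta\ell^{\beta-1},$$
so Step 2 applies. □

**Corollary 4.5.** *Assume (H) and (N), and let $\varepsilon\to0$ with $T=T_\varepsilon\ge1$.*

1. *The rate $\rho$ of [1] is attainable if and only if $\lambda T\le\frac{1-\beta}{k+2-\beta}\log(1/\varepsilon)+O(1)$.*
2. *The kernel estimator has $\mathcal R(\hat b)\asymp\rho+\bar\eta$. If $k\ge1$ and $\eta\to0$, it attains the minimax order if and only if $\lambda T\le\frac1{k+1}\log(1/\varepsilon)+O(1)$.*
3. *We have $\mathcal R^*\to0$ if and only if*
$$\lambda T-\log\frac1\varepsilon-(1-\beta)\,\mathbf 1_{\{k\ge2\}}\log\log\frac1\varepsilon\longrightarrow-\infty.$$

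*Proof.* Theorems 3.1 and 4.4 give the order of $\mathcal R(\hat b)$. If $\ell>1$, then
$$\eta\ell^{\beta-1}=\varepsilon^{k/s}e^{\ell-1}\ell^{\beta-1}\ge\varepsilon^{k/s},$$
while $\rho=o(\varepsilon^{k/s})$. So (1.2) shows that $\mathcal R^*=O(\rho)$ exactly when $\eta=O(\rho)$, which is part 1. For $k\ge1$ we have $\pi_k\le C\eta^2$. Thus, when $\eta\to0$, the kernel estimator has the minimax order exactly when $\ell$ is bounded, which is part 2.

For $k\le1$, part 3 is immediate from (1.2). For $k\ge2$, the condition $\eta\ell^{\beta-1}\to0$ is necessary. It is also sufficient, because it gives
$$\pi_2\le C\min\{\eta^2,(\ell^{-1}\log(2+\ell))^{1/3}\}\to0.$$
It is equivalent to $\eta\log^{\beta-1}(1/\varepsilon)\to0$. Indeed, $\ell\asymp\log(1/\varepsilon)$ for $\varepsilon^{1/4}\le\eta\le1/\varepsilon$, and both expressions are small below this range and large above it. □

**Remark 4.6.** The term $\pi_2$ affects the order in (1.2) exactly when $\beta<2/3$. In that case $\mathcal R^*\asymp\log^{-1/3}(1/\varepsilon)$ at $\eta=1$. At the same horizon, the risk has order $1$ for $k\le1$ and order $\log^{\beta-1}(1/\varepsilon)$ for $k\ge3$.

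**Remark 4.7.** The lower bounds also hold for discrete observations of $X$, on any grid. The estimator $\check b$ uses the exact values of $k,L,M,\beta$ and $\varepsilon$. We make no claim about adaptation to them, and we do not claim (1.2) under (H) alone.
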